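# The worst stability margin in a chordal ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a scalar plant over the complex algebra $H^\infty$ has optimal stability margin at least $\beta$. We ask how small the optimal margin of a plant within chordal distance $r$ of it can be. For fixed $0<r<1$ and $\beta\to0$, the answer is $\beta^{2(1+r)/(1-r)}$, up to a logarithmic factor. The proof rests on a sharp inequality of Harnack type for the Ahlfors–Shimizu characteristic. We also show that when $r>\beta$, no positive lower bound holds uniformly over the rings in Sasane's abstract set-up.

## 1. Introduction

This note determines what remains of the robustness theorem of Partington and Sasane (Proposition 1.1 below) when the perturbation is large and the controller may be redesigned. The main ingredient is a subharmonic function built from the chordal distance (Lemma 2.1). Throughout, $H^\infty$ is the algebra of bounded holomorphic functions in the unit disc $\mathbb D$, and plants and controllers are scalar, with complex coefficients.

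We first recall the stabilization problem. A *lift* of a meromorphic function $p$ in $\mathbb D$ is a holomorphic map $P=(n,d):\mathbb D\to\mathbb C^2\setminus\{0\}$ with $p=n/d$. It is convenient to count the constant $\infty=1/0$ as meromorphic. The set $\mathbb S$ of *coprime factorizable plants* consists of those $p$ which have a bounded lift with $nx+dy=1$ for some $x,y\in H^\infty$. The chordal distances between points of the Riemann sphere and between meromorphic functions are
$$
[\zeta,\xi]:=\frac{|\zeta-\xi|}{\sqrt{1+|\zeta|^2}\sqrt{1+|\xi|^2}},\qquad 
\kappa(p,q):=\sup_{z\in\mathbb D}\,[p(z),q(z)]\le 1 .
$$
A controller $c\in\mathbb S$ stabilizes $p\in\mathbb S$ exactly when the *stability margin*
$$
b(p,c):=\inf_{z\in\mathbb D}\,[p(z),1/c(z)]
$$
is positive. The *optimal margin*, studied for example in [4], is $b(p):=\sup_{c\in\mathbb S}b(p,c)$. The plant is *strongly stabilizable* if some $c\in H^\infty$ stabilizes it.

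El-Sakkary [3] brought the chordal metric into robust control. The following result is due to Partington [5, Theorem 4.3.4]. Sasane [7] extended both the metric and the result to general rings of stable transfer functions.

**Proposition 1.1.** *Let $p\in\mathbb S$ and $c\in H^\infty$, and suppose that $g:=p/(1-pc)\in H^\infty$. Then $c$ stabilizes every $q\in\mathbb S$ for which*
$$
3\,\kappa(p,q)\max\big\{1,\ \|g\|_\infty,\ \|c\|_\infty(1+\|c\|_\infty\|g\|_\infty)\big\}<1 .
$$

The triangle inequality on the sphere gives $|b(p)-b(q)|\le\kappa(p,q)$. It also gives the chordal form of Vinnicombe's inequality [11]:
$$
\arcsin b(q,c)\ge\arcsin b(p,c)-\arcsin\kappa(p,q).\tag{1.1}
$$
None of these statements gives a positive margin once $\kappa(p,q)\ge b(p)$. Yet $b(p)$ may be tiny, while $\kappa$ ranges up to $1$. So we ask:

> How hard to stabilize can a plant be, if it lies within chordal distance $r<1$ of a plant whose optimal margin is at least $\beta$?

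### 1.1. Set-up and main results

The quantity in question is
$$
B(\beta,r):=\inf\{b(q):\ p,q\in\mathbb S,\ b(p)\ge\beta,\ \kappa(p,q)\le r\}.
$$
For $0<r<1$ we put
$$
K:=\frac{1+r}{1-r},\qquad A_K:=\sqrt{\frac{K^K}{(K+1)^{K-1}}}\le\sqrt K .
$$

**Theorem 1.2.** *For each $0<r<1$ there is a constant $C_r$ such that*
$$
\frac{1}{C_r}\,\frac{\beta^{2K}}{\log(1/\beta)}\ \le\ B(\beta,r)\ \le\ C_r\,\beta^{2K}\log(1/\beta)\qquad(0<\beta\le\tfrac12).
$$
*The upper bound is realized with $p$ a polynomial satisfying $b(p,0)\ge\beta$, and with $q$ rational.*

So the loss is polynomial for every radius below $1$. Note that the exponent tends to $2$, and not to $1$, as $r\to0$.

The factor $K$ comes from a statement in pure function theory. Let $|\cdot|$ denote the Euclidean norm, and let $\sigma$ be normalized arc length on the unit circle $\mathbb T$. The *Ahlfors–Shimizu characteristic* and the *corona constant* of a meromorphic function $p$ are
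$$
T(p):=\lim_{\rho\uparrow1}\int_{\mathbb T}\log\frac{|P(\rho z)|}{|P(0)|}\,d\sigma(z),\qquad 
\delta(p):=\sup_{P}\frac{\inf_{\mathbb D}|P|}{\sup_{\mathbb D}|P|}.
$$
The first does not depend on the lift $P$. In the second, $P$ runs over all lifts. Clearly $\delta(p)\le e^{-T(p)}$.

**Theorem 1.3.** *Let $0<r<1$, and let $p,q$ be meromorphic in $\mathbb D$ with $\kappa(p,q)\le r$. Then*
$$
T(q)\le K\,T(p)+\log A_K\qquad\text{and}\qquad \delta(q)\ge\delta(p)^K/A_K .\tag{1.2}
$$
*Both are equalities for $p=z/\sqrt K$ and $q=\sqrt K\,z$. In neither inequality can $K$ be replaced by a smaller number, even if $A_K$ is replaced by an arbitrary constant.*

Here $q$ is not assumed to be a quotient of bounded functions. For strong stabilization we obtain the following.

**Corollary 1.4.** *Let $p\in\mathbb S$ with $b(p)\ge\beta>0$, and let $0<r<1$. Every meromorphic $q$ with $\kappa(p,q)\le r$ belongs to $\mathbb S$. It is stabilized by some $c\in H^\infty$ for which $\|c\|_\infty$ and $\|q/(1-qc)\|_\infty$ are bounded in terms of $\beta$ and $r$ alone. The metric space $(\mathbb S,\kappa)$ is complete.*

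Thus the radius in Proposition 1.1 can be chosen uniformly over any chordal ball of radius less than $1$. Section 3 shows that the power law of Theorem 1.2 fails if the controller has to be stable, and that there is no uniform bound in the abstract setting of [7] when $r>\beta$.

The closest earlier work known to me is the following. The relation between $T$ and the corona condition appears in Carne [2, Corollary 4.2]. The qualitative assertion $q\in\mathbb S$ in Corollary 1.4 can also be deduced from Brudnyi's results on the maximal ideal space of $H^\infty$ [1, Proposition 2.4 and Example 4.1], but those statements contain no estimates. The squaring in Lemma 2.5 is related to Tolokonnikov's lower bound $\delta^{-2}$ in the corona theorem [8]. What we need here is that such a loss can be produced by a small chordal perturbation of a prescribed plant.

## 2. Proof of the main results

We use three published theorems.

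- **(C)** *The corona theorem with Uchiyama's bound* (see [10]). There is an absolute constant $C_0$ with the following property. If $P=(n,d)$ is holomorphic and $0<\delta\le|P|\le1$ in $\mathbb D$, then $nx+dy=1$ for some $x,y\in H^\infty$ with $|(x,y)|\le C_0\delta^{-2}\log(2/\delta)$.
- **(T)** *Treil's theorem* [9]. Under the same hypothesis, there is a solution for which $x,y,1/y\in H^\infty$, with norms bounded in terms of $\delta$ alone.
- **(P)** *Poletsky's theorem* [6]. Let $X\subset\mathbb C^N$ be open and let $\varphi:X\to\mathbb R$ be continuous. For $a\in X$, take the infimum of $\int_{\mathbb T}\varphi\circ f\,d\sigma$ over all maps $f:\overline{\mathbb D}\to X$ which are holomorphic near $\overline{\mathbb D}$ and have $f(0)=a$. On each component of $X$, this infimum is a plurisubharmonic function of $a$ or is identically $-\infty$.

Let $\angle(\zeta,\xi):=\arcsin[\zeta,\xi]$, the geodesic distance on the Riemann sphere of diameter $1$. If the vectors $P,Q\in\mathbb C^2\setminus\{0\}$ represent $\zeta,\xi$, we also write $\angle(P,Q)$, and then
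$$
|\langle P,Q\rangle|=|P||Q|\cos\angle(P,Q).
$$
Unitary matrices act as the rotations of the sphere. For $\ell>1$, a computation gives
$$
[z,\ell z]=\frac{\ell-1}{\sqrt{(\ell+1)^2+(\ell|z|-1/|z|)^2}}\le\frac{\ell-1}{\ell+1}.\tag{2.1}
$$

### 2.1. The key estimate

**Lemma 2.1.** *Let $0<r<1$ and $\theta_0:=\arcsin r$. There is a continuous function $w:[0,\theta_0]\to[0,\log A_K]$ with the following property. If $P,Q:\mathbb D\to\mathbb C^2\setminus\{0\}$ are holomorphic and $\theta(z):=\angle(P(z),Q(z))<\theta_0$ for all $z$, then*
$$
\Phi:=K\log|P|-\log|Q|+w(\theta)
$$
*is subharmonic.*

*Proof.* Put $\alpha_0:=\arctan K^{-1/2}$. Since $\cos2\alpha_0=r$, we have $\theta_0=\frac\pi2-2\alpha_0$. Define
$$
f(\alpha,\theta):=K\log\cos\alpha-\log\cos(\alpha+\theta),\qquad w(\theta):=\max_{0\le\alpha\le\alpha_0}f(\alpha,\theta).
$$
Then $w$ is continuous and increasing, and $w(0)=0$. We have
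$$
\partial_\alpha f=\tan(\alpha+\theta)-K\tan\alpha .
$$
By (2.1), $\arctan(K\tan\alpha)-\alpha\le\theta_0$, so this derivative is nonnegative when $\theta=\theta_0$. Hence
$$
w(\theta_0)=f(\alpha_0,\theta_0)=\log\frac{\cos^K\alpha_0}{\sin\alpha_0}=\log A_K .
$$
When $\theta<\theta_0$, the derivative at $\alpha_0$ is $\tan(\alpha_0+\theta)-\sqrt K<0$. So in this case the maximum is attained at some $\alpha<\alpha_0$.

Fix $z_0\in\mathbb D$, and let $\alpha_1<\alpha_0$ be a maximizer for $\theta(z_0)$. Prolong the geodesic from $Q(z_0)$ to $P(z_0)$ by the length $\alpha_1$. This gives a unit vector $e$ with
$$
\angle(e,P(z_0))=\alpha_1,\qquad\angle(e,Q(z_0))=\alpha_1+\theta(z_0).
$$
For $z$ near $z_0$ we still have $\alpha(z):=\angle(e,P(z))<\alpha_0$, and
$$
\angle(e,Q(z))\le\alpha(z)+\theta(z)<\tfrac\pi2 .
$$
Therefore, near $z_0$,
$$
K\log|\langle P,e\rangle|-\log|\langle Q,e\rangle|\le K\log|P|-\log|Q|+f(\alpha(z),\theta(z))\le\Phi ,
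$$
with equality at $z_0$. The left side is harmonic near $z_0$. So the continuous function $\Phi$ has the local submean property at every point. $\square$

### 2.2. The lower bounds

**Lemma 2.2.** *Let $Q$ be a lift of $q$. If $v$ is superharmonic and $0\le v-\log|Q|\le a$ in $\mathbb D$, then $\delta(q)\ge e^{-a}$.*

*Proof.* The Poisson integrals of $\log|Q|$ over the circles $|z|=\rho$ increase with $\rho$, and lie between $\log|Q|$ and $v$. Their limit is $\operatorname{Re}h$ for some holomorphic $h$. The lift $e^{-h}Q$ satisfies $e^{-a}\le|e^{-h}Q|\le1$. $\square$

*Proof of the inequalities (1.2).* By increasing $r$ slightly and passing to the limit, we may assume that $\kappa(p,q)<r$. Let $P,Q$ be lifts of $p,q$. The submean inequality for $\Phi$ on circles centred at $0$, together with $0\le w\le\log A_K$, gives the first inequality.

For the second, suppose that $0<\delta\le|P|\le1$. Then $v:=\log A_K-\Phi$ is superharmonic, and
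$$
0\le v-\log|Q|\le K\log(1/\delta)+\log A_K .
$$
Lemma 2.2 gives $\delta(q)\ge\delta^K/A_K$. Now let $\delta\uparrow\delta(p)$. $\square$

Next we record the standard comparison between the margin and the corona constant. If $P=(n,d)$ is a lift of $p$ and $(x,y)$ is a lift of $-c$, then
$$
[p,1/c]=\frac{|nx+dy|}{|P|\,|(x,y)|}.\tag{2.2}
$$
So if $b(p,c)>0$, then for any lift $P$ of $p$ we can normalize $(x,y)$ so that
$$
nx+dy=1,\qquad 1\le|P|\,|(x,y)|\le\frac1{b(p,c)}\quad\text{in }\mathbb D.\tag{2.3}
$$

**Lemma 2.3.** *A meromorphic function $p$ belongs to $\mathbb S$ if and only if $\delta(p)>0$. In that case*
$$
\frac{\delta(p)^2}{C_0\log(2/\delta(p))}\le b(p)\le\delta(p).
$$

*Proof.* The first assertion and the left inequality follow from (C) and (2.2). For the right inequality, let $b(p,c)>0$ and use (2.3). Lemma 2.2, applied with $v=-\log\big(b(p,c)|(x,y)|\big)$, gives $\delta(p)\ge b(p,c)$. $\square$

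*Proof of the lower bound in Theorem 1.2 and of Corollary 1.4.* Let $b(p)\ge\beta$, and let $q$ be meromorphic with $\kappa(p,q)\le r$. By Lemma 2.3 and (1.2), we have $\delta(q)\ge\beta^K/\sqrt K$. Hence $q\in\mathbb S$. Since $2\sqrt K\le2^K$, Lemma 2.3 also gives
$$
b(q)\ge\frac{\beta^{2K}}{C_0K^2\log(2/\beta)} .
$$
This is the lower bound in Theorem 1.2.

Now apply (T) to a lift $(n,d)$ of $q$ with $\beta^K/(2\sqrt K)\le|(n,d)|\le1$. The controller $c=-x/y$ lies in $H^\infty$ and stabilizes $q$, and $q/(1-qc)=ny$. Both functions are bounded in terms of $\beta$ and $r$.

Finally, a Cauchy sequence in $\mathbb S$ converges in $\kappa$ to a holomorphic map from $\mathbb D$ into the sphere. The limit lies within distance $\frac12$ of a member of the sequence, so it belongs to $\mathbb S$. $\square$

### 2.3. The upper bounds

The examples are built in two steps. The first raises $\beta$ to the power $K$, and the second squares the result. For $0<\beta<1$ put
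$$
M:=\sqrt{\beta^{-2}-1}.
$$
If $\|p\|_\infty\le M$, then $b(p,0)\ge\beta$, $\delta(p)\ge\beta$ and $T(p)\le\log(1/\beta)$.

Call a meromorphic function *regular* if it extends meromorphically to a neighbourhood of $\overline{\mathbb D}$. Regular functions belong to $\mathbb S$. Call a pair $(p,q)$ of regular functions *$(\beta,r)$-admissible* if $|p|<M$ and $[p,q]<r$ on $\overline{\mathbb D}$.

**Lemma 2.4.** *Let $0<\beta,r<1$. The supremum of $T(q)$ over all $(\beta,r)$-admissible pairs is at least $K\log(1/\beta)$.*

*Proof.* For $|\zeta|<M$ and $[\zeta,\xi]<r$, let $W(\zeta,\xi)$ be the supremum of $T(q)$ over admissible pairs with $p(0)=\zeta$ and $q(0)=\xi$. Constant pairs show that $W\ge0$, and (1.2) shows that $W$ is bounded. Apply (P) to $\varphi(\zeta,Y)=-\log|Y|$ on the open set
$$
X:=\{(\zeta,Y)\in\mathbb C\times(\mathbb C^2\setminus\{0\}):\ |\zeta|<M,\ [\zeta,Y_1/Y_2]<r\}.
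$$
We find that
$$
W(\zeta,Y_1/Y_2)+\log|Y|\quad\text{is plurisuperharmonic on }X.\tag{2.4}
$$

Fix $1<k<\ell<K$, and put
$$
\psi(\rho):=\tfrac12\log(1+\ell^2\rho^2)-\tfrac k2\log(1+\rho^2).
$$
For $\rho>0$, the derivative $\psi'(\rho)$ has the sign of $\ell^2-k-(k-1)\ell^2\rho^2$. At $\rho=\ell^{-1/2}$, this expression equals $(\ell-k)(\ell+1)>0$. So we can choose $t>\ell^{-1/2}$ such that $\psi$ is strictly increasing on $[0,t]$.

Let $s:=1/(\ell t)<t$. By (2.1),
$$
[s,\ell s]=[t,\ell t]=:r_1<r .
$$
Define the finite number
$$
\omega:=\inf\Big\{W(\zeta,\xi)+\tfrac k2\log(1+|\zeta|^2):\ |\zeta|<M,\ [\zeta,\xi]=r_1\Big\}.
$$

For a unitary matrix $U$, let $p_U$ and $q_U$ be the rational functions with lifts
$$
P=(n,d):=U(z,1),\qquad Q:=U(\ell z,1).
$$
Then $[p_U(z),q_U(z)]=[z,\ell z]<r$ for all $z$. On the open set $O:=\{z\in\mathbb C:|p_U(z)|<M\}$, consider
$$
\begin{aligned}
G_U&:=W(p_U,q_U)+\log|Q|-k\log|d|\\
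&\phantom{:}=W(p_U,q_U)+\tfrac k2\log(1+|p_U|^2)+\psi(|z|).
\end{aligned}
$$
Since $d$ has no zeros in $O$, the first expression and (2.4) show that $G_U$ is superharmonic. We use the second expression at the boundary points of $O\cap\{|z|<t\}$. There are two cases.

1. If $|p_U|<M$ at the point, then $|z|=t$ and $[p_U,q_U]=r_1$ there. By lower semicontinuity, $\liminf G_U\ge\omega+\psi(t)$.
2. If $|p_U|=M$ at the point, then $\liminf G_U\ge k\log(1/\beta)$, because $W\ge0$ and $\psi\ge0$ on $[0,t]$.

By the minimum principle,
$$
G_U(z)\ge\mu:=\min\{\omega+\psi(t),\ k\log(1/\beta)\}\qquad(z\in O,\ |z|<t).\tag{2.5}
$$

Rotations act transitively on ordered pairs of points at distance $r_1$. So every pair $(\zeta,\xi)$ in the definition of $\omega$ equals $(p_U(s),q_U(s))$ for some $U$. Putting $z=s$ in (2.5) and taking the infimum over these pairs, we obtain $\omega+\psi(s)\ge\mu$. As $\psi(s)<\psi(t)$, this forces $\mu=k\log(1/\beta)$.

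Finally, take $U=I$ and $z=0$ in (2.5). This gives $W(0,0)\ge k\log(1/\beta)$, and we let $k\uparrow K$. $\square$

*End of the proof of Theorem 1.3.* For $a>0$ we have $T(az)=\frac12\log(1+a^2)$ and $\delta(az)=(1+a^2)^{-1/2}$. Together with (2.1), this verifies the case of equality.

For every $0<\beta<1$, Lemma 2.4 provides a pair with $\kappa(p,q)<r$ and
$$
T(p)\le\log\tfrac1\beta,\qquad\delta(p)\ge\beta,\qquad T(q)\ge K\log\tfrac1\beta-1,\qquad\delta(q)\le e\beta^K .
$$
Letting $\beta\to0$ shows that $K$ cannot be lowered. $\square$

**Lemma 2.5.** *Let $q$ be regular and $0<\varepsilon\le\frac12$. For every sufficiently large even $m$, there is a regular $q_m$ such that*
$$
\kappa\big(q(z^m),q_m\big)\le2\varepsilon\qquad\text{and}\qquad b(q_m)\le\frac3\varepsilon\,e^{-2T(q)} .
$$

*Proof.* Rotations of the sphere preserve $\kappa$, $T$ and the optimal margin, so we may assume that $q(0)=0$. Take a lift $Q=(n,d)$ defined near $\overline{\mathbb D}$. Since $\log|Q|$ is real analytic on $\mathbb T$, the outer function with modulus $|Q|$ on $\mathbb T$ is holomorphic and zero-free near $\overline{\mathbb D}$. Dividing by it, we arrange that $|Q|=1$ on $\mathbb T$. Then $|d(0)|=e^{-T(q)}$.

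Let $q_m$ be the function with lift
$$
Q_m(z):=\Big(n(z^m),\ d(z^m)+\varepsilon\,\frac{n(z^m)}{z}\Big).
$$
As $n(0)=0$, this map is holomorphic and nowhere zero near $\overline{\mathbb D}$. We have $Q_m(0)=(0,d(0))$, and $|Q_m|\ge1-\varepsilon$ on $\mathbb T$.

The identity $1/q_m(z)=1/q(z^m)+\varepsilon/z$ gives $[q(z^m),q_m(z)]\le2\varepsilon$ for $|z|\ge\frac12$. On $|z|\le\frac12$, both functions tend uniformly to $0$ as $m\to\infty$. This proves the first assertion.

Suppose that $b_0:=b(q_m,c)>0$, and choose $x,y\in H^\infty$ as in (2.3) for the lift $Q_m$. Thus
$$
n(z^m)\,(x+\varepsilon y/z)+d(z^m)\,y=1 .
$$
Fix $x_0,y_0\in H^\infty$ with $nx_0+dy_0=1$. Comparing the two identities gives
$$
(x+\varepsilon y/z,\ y)=\big(x_0(z^m),y_0(z^m)\big)+\gamma\cdot\big(d(z^m),-n(z^m)\big),\tag{2.6}
$$
where
$$
\gamma:=(x+\varepsilon y/z)\,y_0(z^m)-y\,x_0(z^m).
$$
Now $y(0)=y_0(0)=1/d(0)$. So $z\gamma\in H^\infty$, and $\gamma$ has residue $\varepsilon/d(0)^2$ at $0$. The same holds for its odd part $\gamma_1(z):=\frac12(\gamma(z)-\gamma(-z))$.

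By (2.3), almost everywhere on $\mathbb T$ the left side of (2.6) has norm at most
$$
\frac{1+\varepsilon}{(1-\varepsilon)b_0}\le\frac3{b_0}.
$$
Since $m$ is even, the odd part of the right side is $\gamma_1\cdot(d(z^m),-n(z^m))$, whose norm on $\mathbb T$ is $|\gamma_1|$. Hence $\|z\gamma_1\|_\infty\le3/b_0$. Evaluating at $0$ gives $\varepsilon/|d(0)|^2\le3/b_0$, which proves the second assertion. $\square$

*Proof of the upper bound in Theorem 1.2.* Let $0<\beta\le\frac12$, and put
$$
\varepsilon:=\frac r{8\log(1/\beta)}<\frac r4,\qquad r':=r-2\varepsilon,\qquad K':=\frac{1+r'}{1-r'} .
$$
Then $K-K'\le4\varepsilon/(1-r)^2$, so that $\beta^{2K'}\le e^{r/(1-r)^2}\beta^{2K}$.

By Lemma 2.4, there is a $(\beta,r')$-admissible pair $(p,q)$ with $T(q)\ge K'\log(1/\beta)-1$. Take $q_m$ from Lemma 2.5, and let $p_m(z):=p(z^m)$. Then $\|p_m\|_\infty<M$ and $\kappa(p_m,q_m)<r$, while
$$
b(q_m)\le\frac{3e^2}{\varepsilon}\,\beta^{2K'}\le\frac{24}{r}\,e^{2+r/(1-r)^2}\,\beta^{2K}\log\frac1\beta .
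$$
The optimal margin is continuous with respect to $\kappa$. So, after doubling the constant, we may replace $p_m$ and a lift of $q_m$ by Taylor polynomials of high degree. The nominal plant is then a polynomial, and the perturbed plant is rational. $\square$

I do not know the exact logarithmic factor in Theorem 1.2.

## 3. Two examples

### 3.1. Stable controllers obey no power law

Let $0<\beta,r<1$, let $M$ be as above, and put $\varepsilon:=r/2$. Consider
$$
p:=Mz^m,\qquad q=\frac nd:=\frac{Mz^m}{1+\varepsilon Mz^{m-1}} .
$$
The stable controller $0$ gives $b(p,0)=\beta$. For large $m$ we have $\kappa(p,q)\le r$, exactly as in Lemma 2.5.

For large $m$ we also have $|(n,d)|\ge\frac12$ in $\mathbb D$. Indeed, $d-\varepsilon n/z=1$ gives this for $|z|\ge\frac12$, and $d\to1$ uniformly for $|z|\le\frac12$.

Suppose that $c\in H^\infty$ stabilizes $q$. By (2.2), the function $u:=d-nc$ satisfies $|u|\ge b(q,c)/2$. Hence
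$$
\log\frac{2}{b(q,c)}+\log u(z)=\log\frac{2}{b(q,c)}+\varepsilon Mz^{m-1}+O(z^m)
$$
has nonnegative real part. Carathéodory's coefficient inequality gives $\varepsilon M\le2\log(2/b(q,c))$, that is,
$$
b(q,c)\le2\exp\Big(-\frac r4\sqrt{\beta^{-2}-1}\Big).
$$
On the other hand, $1/b(q,c)$ is bounded by a polynomial in $\|c\|_\infty$ and $\|q/(1-qc)\|_\infty$. So for each fixed $r$, the bound in Corollary 1.4 must grow at least exponentially in $1/\beta$.

### 3.2. The abstract setting

In [7], $R$ is an integral domain contained in a commutative unital semisimple complex Banach algebra $S$. It is assumed to be *full*: an element of $R$ which is invertible in $S$ is invertible in $R$. The set $\mathbb S(R)$ consists of the fractions with a coprime factorization over $R$. The metric $\kappa$ and the margins are defined as before, with the maximal ideal space of $S$ in place of $\mathbb D$.

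Inequality (1.1) still holds, and it gives a positive bound when $r<\beta$. Beyond this threshold, no bound is valid for all such rings.

**Proposition 3.1.** *Let $0<\beta<r<1$ and $\varepsilon>0$. There exist $R\subset S$ as above, $p\in R$ and $q\in\mathbb S(R)$ such that $b(p,0)\ge\beta$ and $\kappa(p,q)\le r$, but $b(q,c)<\varepsilon$ for every $c\in\mathbb S(R)$.*

*Proof.* Choose $\vartheta\in(0,\frac\pi2)$ with $\beta<\cos\vartheta<r$. Consider the functions of two variables
$$
p:=\lambda\tan(\vartheta z),\qquad q:=\lambda\tan(\pi z/2).
$$
For $(z,\lambda)\in[0,1]\times\mathbb T$ we have
$$
[p,\infty]=\cos(\vartheta z)>\beta,\qquad[p,q]=\sin\big((\tfrac\pi2-\vartheta)z\big)<r .
$$
Fix a closed rectangle $E$ containing $[0,1]$ in its interior. Take it so small that $[p,\infty]>\beta$ and $[p,q]<r$ on $E\times\mathbb T$, and that $1$ is the only zero of $\cos(\pi z/2)$ in $E$.

Let $\mathcal O$ be the ring of germs of holomorphic functions near $E\times\mathbb T$. It is an integral domain, and it embeds in $S:=C(E\times\mathbb T)$. For $N\ge1$, put
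$$
J:=z\lambda\,\mathbb C[z,\lambda]+z^N\mathcal O,\qquad R:=\mathbb C+J .
$$
Then $R$ is a ring and $J$ is an ideal of $R$. An element of $R$ without zeros on $E\times\mathbb T$ is a nonzero constant times $1-f$, with $f\in J\subset z\mathcal O$. Since
$$
\frac1{1-f}=1+f+\dots+f^{N-1}+\frac{f^N}{1-f}\in R,
$$
the ring $R$ is full in $S$.

By Taylor's formula, $J$ contains $\lambda f(z)$ whenever $f$ is holomorphic near $E$ and $f(0)=0$. In particular, $p\in R$. Let $h$ be the Taylor polynomial of order $N$ of $-\log\cos(\pi z/2)$ at $0$. Then $q=n/d$, where
$$
n:=\lambda e^{h}\sin(\pi z/2)\in J,\qquad d:=e^{h}\cos(\pi z/2)\in1+z^N\mathcal O .
$$
Put $x_0:=e^{-h(1)}z^N/\lambda\in R$. The function $1-nx_0$ vanishes at $z=1$, which is the only zero of $d$ and is simple. Hence $y_0:=(1-nx_0)/d$ lies in $1+z^N\mathcal O\subset R$. So the factorization is coprime, and $q\in\mathbb S(R)$.

Suppose that $c\in\mathbb S(R)$ and $b(q,c)>0$. By fullness, we can write $c=-x/y$ with $x,y\in R$ and $nx+dy=1$. As in (2.3), we have $|nx|\le1/b(q,c)$. Consider the holomorphic function
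$$
F(z):=\int_{\mathbb T}(nx)(z,\lambda)\,d\sigma(\lambda).
$$
It vanishes to order at least $N$ at $0$, because $nx\in J$. Also $F(1)=1$, because $d(1)=0$.

Let $\phi$ map the interior of $E$ conformally onto $\mathbb D$, with $\phi(0)=0$. The Schwarz lemma gives $b(q,c)\le|\phi(1)|^N$. Since $E$ does not depend on $N$, this is less than $\varepsilon$ for large $N$. $\square$
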